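\documentclass[leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{algorithm}{Algorithm}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Nearly Sharp Probe Lower Bound for Generalized Network Tomography with Exponential or Two-Stage Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized network tomography infers link delay distributions from asynchronous unicast path measurements. Thoppe showed that exponential links with distinct means can be identified whenever the path-link matrix has distinct non-zero columns, so that about $\log_2 N$ paths can serve $N$ links. We bound the worst-case number of probes needed when paths are fewer than links. The delays are either exponential with means in a fixed interval or mixtures of two known exponentials. For every matrix with $N/K$ paths and $K$ large, no scheme with at most $N\exp(cK^{3/2}/\sqrt{\log K})$ probes does appreciably better, in worst-case average error, than one that ignores the data. Conversely, for $N\geq K^{50K}$ there is a binary matrix with at most $N/K$ paths for which $N\exp(CK^{3/2}\log^2K)$ probes give average error at most $2e^{-\sqrt K}.$ The exponent $3/2$ is therefore exact. In particular, with $N^{1+\vartheta}$ probes for any fixed $\vartheta>0,$ the least number of paths that achieves a fixed accuracy is $N/(\log N)^{2/3+o(1)}.$ The lower bound also holds for generalized hyperexponential links with more stages.
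\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PROBE LOWER BOUND FOR NETWORK TOMOGRAPHY}{PROBE LOWER BOUND FOR NETWORK TOMOGRAPHY}

\section{Introduction}
The operator of a large network can rarely observe each link directly. What can be observed is the delay of probe packets sent between end hosts, and network tomography seeks to recover the behaviour of the links from such data. Two resources are spent in doing so: the paths that are monitored and the probes that are sent along them. This paper is about the rate at which one can be exchanged for the other.

The common model is $Y=AX,$ where $A$ is a known binary matrix with $m$ rows and $N$ columns and $X$ has independent components. It covers the estimation of traffic rates, e.g. \cite{Vardi96, LevAri20}, and of link delays, e.g. \cite{LoPresti02, Lawrence07, Chen10}. When $A$ has full column rank, the link means solve a linear system, and allocating probes is a problem of experimental design (see \cite{Amjad21}). When $m<N,$ there are two ways to proceed. The first uses the dependence between components of $Y,$ as in \cite{LoPresti02, Chen10}, and needs synchronous measurements. The second uses only the marginal distributions of the components together with a parametric link model, as in \cite{Xia06, Thoppe12}.

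Thoppe \cite{Thoppe12} calls the second setting generalized network tomography (GNT). He estimates the link parameters by solving one polynomial system per path and then matching the roots across paths. The only requirement on $A$ is that it be $1$-identifiable, i.e., that any two of its columns be linearly independent. This allows $m=\lceil\log_2(N+1)\rceil.$ His guarantee holds at a fixed parameter vector, once the number of probes is large enough, and that number is not quantified in terms of $N$ and $m.$

Two earlier results bear on how large it must be. If the link parameters take only two known values, GNT reduces to coin weighing, for which order $N/\log N$ weighings are necessary \cite{ErdosRenyi63} and sufficient \cite{Lindstrom65, CantorMills66}. For a single sum of Bernoulli variables, Diakonikolas, Kane and Stewart \cite[Proposition 14]{DKS16} show that estimating the unordered parameters within $\epsilon$ can take $2^{\Omega(1/\epsilon)}$ samples. Neither result gives the number of probes needed when many overlapping paths, of freely chosen lengths, are used together.

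In this paper, we determine that number up to logarithmic factors in the exponent, for exponential links with means in a fixed interval and for two-stage hyperexponential links. Let $K=N/m$ be large. We show that every matrix requires, in the worst case, $N\exp(K^{3/2-o(1)})$ probes before any non-trivial accuracy is possible. We then show that, for $N\geq K^{50K},$ some matrix attains error $2e^{-\sqrt K}$ with $N\exp(K^{3/2+o(1)})$ probes. Hence polynomially many probes allow the number of paths to be reduced by a factor of $(\log N)^{2/3+o(1)}$ and no more. This is less than the saving in coin weighing, and far less than $1$-identifiability permits.

The exponent arises as follows. The delay distribution of a path depends only on the power sums of its link parameters. We store one bit on most links and confine the parameters of the remaining links to an interval of radius $\delta.$ These remaining links are used to conceal the bits. On short paths they keep nearly $K$ power sums fixed, which leaves a signal of size about $\delta^K.$ On paths of length exponential in $K$ they cancel the first $k$ power sums, which leaves about $e^{-Kk}.$ The cancellation is possible as long as $k\log(1/\delta)$ is a small multiple of $K.$ The two signals balance when $k$ and $\log(1/\delta)$ are both near $\sqrt K.$ In the matching scheme, short paths show that two confusable parameter vectors can differ appreciably only where a single polynomial is very small. Long paths then exclude what is left.

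Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:power} relates path delays to power sums. Sections~\ref{sec:lower} and \ref{sec:upper} prove the lower and the upper bound. Section~\ref{sec:scope} carries the lower bound over to the other settings of \cite{Thoppe12}, and Section~\ref{sec:disc} concludes. Supporting lemmas are proved in the appendices.

Our results are asymptotic in $K$ and concern worst-case risk, so they do not contradict consistency at a fixed parameter vector. As in \cite{Thoppe12}, any binary matrix is admitted. We do not ask that its rows be routes in a prescribed graph, and we make no claim of computational efficiency.

\section{Model and Problem Description}
\label{sec:model}
We write $[n]=\{1,\ldots,n\}$ and $I=[-\frac12,\frac12].$ Logarithms are natural. For a vector $\bx,$ $\bx^r$ is its entrywise power and $\bx_{\mathcal S}$ is obtained by setting the entries outside $\mathcal S$ to zero. For a polynomial $\psi,$ $\|\psi\|$ is the sum of the absolute values of its coefficients. A number $\rho\in(0,1)$ is fixed throughout, and $C$ denotes constants that depend only on $\rho.$

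Link $j\in[N]$ has an unknown parameter $x_j\in I.$ Let
\[
\mu(x)=\tfrac{1+\rho}{2}+(1-\rho)x\in[\rho,1].
\]
The link delays $X_1,\ldots,X_N$ are independent and all follow the same one of two models.
\begin{enumerate}[]
\item \emph{Model E.} $X_j$ is exponential with mean $\mu(x_j).$
\item \emph{Model H.} $X_j$ is a mixture of the exponentials with means $\rho$ and $1,$ with respective weights $\frac12+x_j$ and $\frac12-x_j.$
\end{enumerate}
Model E is studied in Section 5 of \cite{Thoppe12}. Model H is the generalized hyperexponential (GH) model of that paper with two stages and non-negative weights. In the two models, respectively,
\begin{equation}\label{eq:mgf}
\mathbb E\,e^{-tX_j}=\frac1{1+\mu(x_j)t}\qquad\text{and}\qquad
\mathbb E\,e^{-tX_j}=\frac{1+\mu(x_j)t}{(1+\rho t)(1+t)}.
\end{equation}

Let $A\in\{0,1\}^{m\times N}$ have no zero row. Path $i$ is $p_i=\{j:a_{ij}=1\}$ and its length is $N_i=|p_i|.$ A \emph{probe} of path $i$ returns a fresh independent copy of $Y_i=\sum_{j\in p_i}X_j.$ A \emph{scheme} sends $n$ probes in total and outputs $\hat\bx\in I^N.$ It may randomize, and it may use earlier outcomes to choose which row of $A$ to probe next. The minimax risk is
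\[
\mathcal R(A,n)=\inf_{\text{schemes}}\ \sup_{\bx\in I^N}\ \frac1N\sum_{j=1}^N\mathbb E_{\bx}|\hat x_j-x_j|.
\]
The output $\hat\bx=\mathbf 0$ uses no data and has risk $1/2.$ The following results hold in both models.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,\frac12)$ there are $c>0$ and $K_0,$ depending only on $\epsilon$ and $\rho,$ with the following property. If $A\in\{0,1\}^{m\times N}$ and $K=N/m\geq K_0,$ then
\[
\mathcal R(A,n)\geq\tfrac12-\epsilon\qquad\text{for all } n\leq N\exp\bigl(cK^{3/2}/\sqrt{\log K}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every sufficiently large integer $K$ and every $N\geq K^{50K},$ there is a $1$-identifiable binary matrix $A$ with $N$ columns and at most $N/K$ rows such that
\[
\mathcal R(A,n)\leq 2e^{-\sqrt K}\qquad\text{for all } n\geq N\exp\bigl(CK^{3/2}\log^2K\bigr).
\]
This is achieved by a scheme that probes all paths equally often.
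\end{theorem}

\begin{corollary}\label{cor:poly}
Fix $\vartheta>0$ and $\epsilon\in(0,\frac12).$ Let $m^*(N)$ be the least number of rows of a binary matrix with $N$ columns and $\mathcal R(A,\lfloor N^{1+\vartheta}\rfloor)\leq\epsilon.$ There are $c_1,c_2>0$ such that, for all large $N,$
\[
\frac{c_1N}{(\log N)^{2/3}(\log\log N)^{1/3}}\leq m^*(N)\leq\frac{c_2N(\log\log N)^{4/3}}{(\log N)^{2/3}}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\frac14-\frac\epsilon2$ in place of $\epsilon.$ It shows that $K=N/m^*$ satisfies $K<K_0$ or $cK^{3/2}/\sqrt{\log K}\leq\vartheta\log N,$ which gives the first inequality. For the second, apply Theorem~\ref{thm:upper} with $K=\lfloor c'(\log N)^{2/3}(\log\log N)^{-4/3}\rfloor$ and a small $c'>0.$ \qquad\end{proof}

\section{Path delays and power sums}
\label{sec:power}
Consider a single path of length $L$ with parameters $\bx\in I^L$ and delay $Y.$ Let $f_{\bx}$ be the density of $Y,$ and put
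\[
S_r(\bx)=\sum_{j=1}^Lx_j^r,\qquad h_r(\bx)=\mathbb E_{\bx}Y^r/r!.
\]
For a finite set $\mathcal X\subset I^L,$ let $\Gamma(\mathcal X)=\int_0^\infty\max_{\bx\in\mathcal X}f_{\bx}(u)\,du.$ When $\Gamma(\mathcal X)$ is close to $1,$ a probe says little about which member of $\mathcal X$ is true. Our first lemma shows that this happens when low order power sums agree. The analogous principle for Bernoulli sums is in \cite{DP15, DKS16}, and we follow the Fourier argument of \cite{DKS16}.

\begin{lemma}\label{lem:envelope}
Let $\mathcal X\subset I^L$ be finite and non-empty, and let $k,R\geq1$ be integers.
\begin{enumerate}[(a)]
\item If $S_1,\ldots,S_k$ are constant on $\mathcal X$ and $L\geq\max\{4,k^2/\rho^4\},$ then $\Gamma(\mathcal X)\leq1+CL^{3/2-k/8}.$
\item Let $0<\delta\leq\frac12.$ If $S_1,\ldots,S_R$ are constant on $\mathcal X$ and each $S_r$ varies by at most $2L\delta^r$ on $\mathcal X,$ then $\Gamma(\mathcal X)\leq1+CL^{3/2}(2\delta)^{R/2}.$
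\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:power}. \qquad\end{proof}

In the other direction, power sums can be estimated from sample moments.

\begin{lemma}\label{lem:moments}
The variance of $Y^r/r!$ is at most $(2L)^{2r}.$ If $|h_r(\bx)-h_r(\by)|\leq\eta(2L)^r$ for all $r\in[D],$ then $|S_r(\bx)-S_r(\by)|\leq\eta(C_0L)^r$ for all $r\in[D],$ where $C_0=16/(1-\rho).$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:power}. \qquad\end{proof}

\section{Lower bound for arbitrary path-link matrices}
\label{sec:lower}
We first construct exponentially many parameter vectors to which Lemma~\ref{lem:envelope} applies on all paths at once. We then bound the risk under the uniform prior on these vectors.

\subsection{Construction of confusable parameter vectors}
Nothing is assumed about $A,$ so we must first select links that are able to compensate for the others. The next lemma does this. Its proof combines a reweighting of the kind introduced by Cohen et al. \cite{Cohen15} with an inequality of Gurvits \cite{Gurvits06}.

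\begin{lemma}\label{lem:bases}
Let $R\geq1$ and suppose that the list $\ba_1,\ldots,\ba_{N'}\in\mathbb R^m$ contains $R+1$ disjoint bases. Then there are weights $\beta_j\in(0,1],$ at most $Rm$ of which are less than $1,$ and disjoint $m$-element sets $B_1,\ldots,B_R\subset[N']$ such that
\[
(\vol Z)^R\leq(9N'/m)^{Rm}\Delta,
\]
where $Z=\{\sum_js_j\beta_j\ba_j:|s_j|\leq1\}$ and $\Delta=\prod_{s=1}^R\bigl|\det[\beta_j\ba_j]_{j\in B_s}\bigr|.$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bases}. \qquad\end{proof}

\begin{proposition}\label{prop:family}
Let $A\in\{0,1\}^{m\times N}$ and $K=N/m.$ Let $1\leq k\leq R\leq K-1$ and $L_0\geq1$ be integers and let $0<\delta\leq\frac12.$ There are a set $M\subset[N]$ with $|M|\geq N-2Rm,$ a set $\mathcal V\subset\{-1,1\}^M$ with
\begin{equation}\label{eq:sizeV}
|\mathcal V|\geq2^{|M|}\bigl((L_0+1)\,\delta^{-k}(6K)^{4R}\bigr)^{-m},
\end{equation}
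and vectors $\bx(\sigma)\in I^N,$ $\sigma\in\mathcal V,$ with the following properties.
\begin{enumerate}[(i)]
\item $x_j(\sigma)=\sigma_j/2$ for $j\in M,$ and $|x_j(\sigma)|\leq\delta$ for $j\notin M.$
\item For $r\in[k],$ the vector $A\bx(\sigma)^r$ does not depend on $\sigma.$
\item If $N_i\leq L_0,$ then $\sum_{j\in p_i\cap M}\sigma_j$ and the sums $\sum_{j\in p_i\setminus M}x_j(\sigma)^r,$ $r\in[R],$ do not depend on $\sigma.$
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ba_1,\ldots,\ba_N$ be the columns of $A.$ For a small $\kappa>0,$ append $R+1$ copies of the standard basis of $\mathbb R^m,$ scaled by $\kappa.$ These auxiliary columns are removed in Step 3. The extended list has $N'\leq2N$ members. Apply Lemma~\ref{lem:bases} to it, and put
\[
B=B_1\cup\cdots\cup B_R,\qquad M=\{j\in[N]\setminus B:\beta_j=1\}.
\]
Then $|M|\geq N-2Rm.$ Also $Z$ has interior points, so $\Delta>0.$\vspace{0.08in}

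\noindent\emph{Step 1: The links in $B$ produce a large set of power sums.} Choose $\theta_1,\ldots,\theta_R\in[-1,1]$ to maximize the absolute value of their Vandermonde determinant. By maximality, the associated Lagrange polynomials are bounded by $1$ in modulus on $[-1,1].$ Let $\gamma_r$ be the antiderivative of the $r$th one with $\gamma_r(0)=0.$ Thus $\gamma_r'(\theta_s)$ is $1$ if $r=s$ and $0$ otherwise. The $\gamma_r$ form a basis of the span of $t,\ldots,t^R.$

For $\bu\in[-1,1]^B$ and $j\in B_s,$ set $t_j=(1-\beta_j)\theta_s+\beta_ju_j\in[-1,1].$ Define $F=(F_1,\ldots,F_R):[-1,1]^B\to(\mathbb R^m)^R$ by
\[
F_r(\bu)=\sum_{s=1}^R\sum_{j\in B_s}\bigl(\gamma_r(t_j)-\gamma_r(\theta_s)\bigr)\ba_j,
\]
and let $\Omega$ be its image. Since $|\gamma_r(t_j)-\gamma_r(\theta_s)|\leq2\beta_j,$ we have $\Omega\subset(2Z)^R.$

The Jacobian determinant $J(\bu)$ of $F$ has degree at most $R-1$ in each $u_j.$ At the point with $u_j=\theta_s$ for $j\in B_s,$ the Jacobian matrix is block diagonal and $|J|=\Delta.$ Expansion in Legendre polynomials gives $\max_{[-1,1]}|\psi|\leq(R^2/2)\int_{-1}^1|\psi|$ whenever $\deg\psi\leq R-1.$ Applying this in each variable, we get $\int|J|\geq(2/R^2)^{Rm}\Delta.$ The components of $F$ have degree at most $R.$ By B\'ezout's theorem, every point therefore has at most $R^{Rm}$ preimages at which $J\neq0.$ The area formula now yields
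\begin{equation}\label{eq:volOmega}
\vol\Omega\geq(2/R^3)^{Rm}\Delta\geq(27K^4)^{-Rm}\vol\bigl((3Z)^R\bigr),
\end{equation}
because $\vol((3Z)^R)\leq(54K)^{Rm}\Delta$ by Lemma~\ref{lem:bases}.\vspace{0.08in}

\noindent\emph{Step 2: Many translates of $\Omega$ share a point.} Define a linear functional $\mathcal L$ on the span of $t,\ldots,t^R$ by
\[
\mathcal L(t^r)=\begin{cases}(2\delta)^{-r},& r\leq k\text{ and $r$ odd},\\0,&\text{otherwise}.\end{cases}
\]
As $|\gamma_r|\leq1$ on $[-1,1],$ the Chebyshev coefficients of $\gamma_r$ are at most $2$ in modulus. The Chebyshev polynomial of degree $l$ has coefficient norm at most $3^l.$ Hence $\|\gamma_r\|\leq3^{R+1}$ and $|\mathcal L(\gamma_r)|\leq\Lambda:=3^{R+1}\delta^{-k}.$

For $\sigma\in\{-1,1\}^M,$ let $\bb(\sigma)=\sum_{j\in M}\sigma_j\ba_j.$ This vector lies in $Z,$ since $\beta_j=1$ on $M.$ By the usual packing argument, the symmetric convex body $Z$ is covered by at most $(1+4\Lambda)^m\leq(45^R\delta^{-k})^m$ translates of $Z/(2\Lambda).$ Further, $b_i(\sigma)$ takes at most $L_0+1$ values when $N_i\leq L_0.$ So there is a set $\mathcal V_0$ of at least $2^{|M|}((L_0+1)45^R\delta^{-k})^{-m}$ sign vectors such that, for $\sigma,\sigma'\in\mathcal V_0,$
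\begin{equation}\label{eq:cell}
\bb(\sigma)-\bb(\sigma')\in Z/\Lambda,\qquad b_i(\sigma)=b_i(\sigma')\ \text{ whenever } N_i\leq L_0.
\end{equation}
Fix $\sigma'\in\mathcal V_0.$ The translates
\[
\Omega+\bigl(\mathcal L(\gamma_r)(\bb(\sigma)-\bb(\sigma'))\bigr)_{r\in[R]},\qquad\sigma\in\mathcal V_0,
\]
all lie in $(3Z)^R.$ We integrate the sum of their indicator functions, as in Blichfeldt's principle. By \eqref{eq:volOmega}, some point belongs to at least $(27K^4)^{-Rm}|\mathcal V_0|$ of them. Let $\mathcal V$ index these translates. Since $45\cdot27\leq6^4,$ \eqref{eq:sizeV} holds.\vspace{0.08in}

\noindent\emph{Step 3: Reading off the parameters.} For each $\sigma\in\mathcal V$ we now have points $t_j(\sigma)\in[-1,1],$ $j\in B,$ such that
\[
\sum_{j\in B}\psi(t_j(\sigma))\,\ba_j+\mathcal L(\psi)\,\bb(\sigma)
\]
is independent of $\sigma$ for $\psi=\gamma_1,\ldots,\gamma_R.$ By linearity, the same is true for $\psi(t)=(\delta t)^r,$ $r\in[R].$ Put $x_j(\sigma)=\delta t_j(\sigma)$ on $B,$ $x_j(\sigma)=\sigma_j/2$ on $M,$ and $x_j(\sigma)=0$ elsewhere. Then, for $r\in[R],$
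\begin{equation}\label{eq:match}
\sum_{j\notin M}x_j(\sigma)^r\ba_j+\mathbf 1\{r\leq k,\ r\text{ odd}\}\sum_{j\in M}x_j(\sigma)^r\ba_j
\end{equation}
is independent of $\sigma.$ The auxiliary columns contribute at most $(R+1)\kappa$ to each coordinate of \eqref{eq:match}. Let $\kappa\to0$ along a sequence on which $M$ and $\mathcal V$ are fixed and all $x_j(\sigma)$ converge. In the limit, \eqref{eq:match} is independent of $\sigma$ with $j$ restricted to $[N].$

Property (i) is clear. For even $r,$ $x_j(\sigma)^r$ is constant when $j\in M,$ so \eqref{eq:match} gives (ii). Property (iii) follows from \eqref{eq:cell} and \eqref{eq:match}. \qquad\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\alpha=\epsilon^2/40.$ For large $K,$ apply Proposition~\ref{prop:family} with
\[
R=\Bigl\lfloor\frac{\alpha K}{\log K}\Bigr\rfloor,\quad
k=\Bigl\lfloor\sqrt{\frac K{\log K}}\Bigr\rfloor,\quad
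\delta=e^{-\alpha\sqrt{K\log K}},\quad L_0=\lfloor e^{\alpha K}\rfloor.
\]
The logarithm of $(L_0+1)\delta^{-k}(6K)^{4R}$ is at most $(6+o(1))\alpha K.$ Hence
\begin{equation}\label{eq:MV}
|M|\geq(1-\epsilon)N,\qquad|\mathcal V|\geq2^{|M|}e^{-\epsilon^2N/4}.
\end{equation}

Let $\mathcal X_i$ be the set of restrictions of the vectors $\bx(\sigma)$ to $p_i.$ If $N_i\leq L_0,$ then by (iii) the multiset of parameters on $p_i\cap M$ is the same for all $\sigma.$ Together with (i) and the rest of (iii), this verifies the hypothesis of Lemma~\ref{lem:envelope}(b). If $N_i>L_0,$ then (ii) verifies that of Lemma~\ref{lem:envelope}(a). So $\Gamma:=\max_i\Gamma(\mathcal X_i)$ satisfies
\[
\Gamma-1\leq CL_0^{3/2}\max\bigl\{(2\delta)^{R/2},L_0^{-k/8}\bigr\}\leq\exp\Bigl(-\frac{\alpha^2K^{3/2}}{3\sqrt{\log K}}\Bigr).
\]
With $c=\alpha^2/4$ and $n$ as in the theorem, it follows that $\Gamma^n\leq e^{\epsilon^2N/4}$ for large $K.$

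Draw $\sigma$ uniformly from $\mathcal V.$ By conditioning on its random choices, we may assume that the scheme is deterministic. Let $f_i^*=\max_{\bx\in\mathcal X_i}f_{\bx}.$ For every $\sigma,$ the density of the outcomes $y_1,\ldots,y_n$ is at most $\prod_lf^*_{i_l}(y_l),$ where the path $i_l$ is a function of $y_1,\ldots,y_{l-1}.$ Integrating over $y_n,\ldots,y_1$ in this order shows that this product has integral at most $\Gamma^n.$

Put $G=\sum_{j\in M}\sigma_j\hat x_j.$ For fixed outcomes,
\[
\sum_{\sigma\in\{-1,1\}^M}e^{2\epsilon G}=\prod_{j\in M}2\cosh(2\epsilon\hat x_j)\leq2^{|M|}e^{\epsilon^2N/2}.
\]
Therefore $\mathbb E\,e^{2\epsilon G}\leq|\mathcal V|^{-1}\Gamma^n2^{|M|}e^{\epsilon^2N/2}\leq e^{\epsilon^2N},$ and Jensen's inequality gives $\mathbb EG\leq\epsilon N/2.$ For $j\in M$ we have $|\hat x_j-x_j(\sigma)|=\frac12-\sigma_j\hat x_j.$ By \eqref{eq:MV}, the expected average error is at least $(|M|/2-\mathbb EG)/N\geq\frac12-\epsilon.$ \qquad\endproof

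\section{A nearly matching tomography scheme}
\label{sec:upper}
We use two families of paths, one short and one long. After constructing them, we show what each reveals about two parameter vectors with nearly equal power sums. The scheme itself is then a method of moments.

Throughout this section, $K$ is a sufficiently large integer. Any $N\geq K^{50K}$ is a sum of integers between $K^{50K}$ and $2K^{50K}.$ By taking $A$ block diagonal and treating the blocks separately, we may assume that
\[
K^{50K}\leq N\leq2K^{50K}.
\]

\subsection{Construction of the path-link matrix}
Let
\[
m_0=\lfloor N/(2K)\rfloor,\qquad\ell=\lceil20\log K\rceil,\qquad s=\lfloor m_0/(512\ell)\rfloor.
\]

\begin{lemma}\label{lem:design}
There are $A',A''\in\{0,1\}^{m_0\times N}$ with the following properties.
\begin{enumerate}[(i)]
\item Every row of $A'$ has at most $K^2$ ones.
\item $\|\bz\|_1\leq3\|\bz_{\mathcal S^c}\|_1+\|A'\bz\|_1$ for all $\bz\in\mathbb C^N$ and all $\mathcal S\subset[N]$ with $|\mathcal S|\leq s.$
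\item Suppose $\bz\in[-1,1]^N$ has at least $s$ entries of modulus at least $1/(6N)$ and is within $N^{-4},$ in the sup norm, of a real vector with at most $K^3$ distinct entries. Then $\|A''\bz\|_\infty\geq N^{-3}.$
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:design}. \qquad\end{proof}

Let $A$ consist of the non-zero rows of $A'$ and $A''.$ It has at most $N/K$ rows. By (ii), its kernel contains no non-zero vector supported on at most two coordinates, so $A$ is $1$-identifiable.

For the rest of this section, let $k=\lceil\sqrt K\log K\rceil$ and let $q$ be the least multiple of $k$ that is at least $5N/s.$ Put
\[
\nu=\lceil100\log q\rceil,\qquad D=2q(\nu+1),\qquad\kappa=500\sqrt K,\qquad\tau=e^{-3\kappa D}.
\]
Note that $q$ is of order $K\log K$ and $D$ is of order $K\log^2K.$ Given $\bx,\by\in I^N$ and a polynomial $\psi,$ we write $\bz(\psi)=(\psi(x_j)-\psi(y_j))_{j\in[N]}.$

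\subsection{Localization using short paths}
The next lemma says that, if the short paths cannot separate $\bx$ from $\by,$ then all appreciable differences between them occur where one polynomial is small. It is essential that the same polynomial works for every link.

\begin{lemma}\label{lem:local}
Suppose that the $2N$ entries of $\bx,\by\in I^N$ are distinct and that $\|A'(\bx^r-\by^r)\|_1\leq\tau$ for all $r\in[D].$ Then there are $c_1<\cdots<c_q$ in $I$ such that $P(t)=\prod_{a=1}^q|t-c_a|$ satisfies
\begin{equation}\label{eq:local}
|x_j-y_j|\,\max\{P(x_j),P(y_j)\}^{D/q}\leq3^D\tau\qquad\text{for all } j\in[N].
\end{equation}
\end{lemma}
\begin{proof}
The idea is to find polynomials $\psi$ for which $\bz(\psi)$ is nearly sparse, and to apply Lemma~\ref{lem:design}(ii) to them.\vspace{0.08in}

\noindent\emph{Step 1: A metric adapted to the entries.} Cut $I,$ at points that are not entries, into consecutive intervals $J_1,\ldots,J_q$ of positive length, each containing at most $\lceil2N/q\rceil\leq s/2$ entries. Let $J_a$ have centre $c_a$ and half-length $r_a,$ and let $\zeta_a=c_a+\mathrm ir_a.$ Define
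\[
b_a(t)=\frac{t-\zeta_a}{t-\bar\zeta_a},\qquad\dd(t,t')=\max_{a\in[q]}|b_a(t)-b_a(t')|.
\]
For real $t$ we can write $b_a(t)=e^{\mathrm i\phi_a(t)},$ where $\phi_a$ increases from $0$ to $2\pi$ and maps $J_a$ onto $[\pi/2,3\pi/2].$ The longest interval has $2r_a\geq1/q,$ so for $t,t'\in I,$
\begin{equation}\label{eq:dlower}
\dd(t,t')\geq\max_a\frac{2r_a|t-t'|}{|t-\zeta_a||t'-\zeta_a|}\geq\frac{|t-t'|}{2q}.
\end{equation}

Suppose that entries $t<t'<t''$ lie in three different intervals, with $t'\in J_a.$ Then $\phi_a(t)\leq\pi/2\leq\phi_a(t')\leq3\pi/2\leq\phi_a(t'').$ If $\phi_a(t')\leq\pi,$ then $\phi_a(t'')-\phi_a(t')\in[\pi/2,3\pi/2].$ Otherwise $\phi_a(t')-\phi_a(t)$ lies in this range. In either case two of the three entries are at $\dd$-distance at least $\sqrt2.$ A $\dd$-ball of radius $\frac12$ therefore contains entries from at most two intervals. Hence, for every $u\in I,$ the set
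\[
\mathcal S_u=\{j:\dd(x_j,u)\leq\tfrac12\ \text{ or }\ \dd(y_j,u)\leq\tfrac12\}
\]
has at most $s$ elements.\vspace{0.08in}

\noindent\emph{Step 2: Test polynomials.} For $u,t\in I,$ let
\[
W(t)=\prod_{a=1}^q|t-\zeta_a|^{2(\nu+1)},\qquad
G_u(t)=\prod_{a=1}^q\frac{|b_a(t)+b_a(u)|^2}4,\qquad\chi_u=G_u^\nu.
\]
The $a$th factor of $G_u$ equals $1-\frac14|b_a(t)-b_a(u)|^2=\frac12+\frac12\operatorname{Re}\bigl(b_a(t)\overline{b_a(u)}\bigr).$ It follows that
\begin{equation}\label{eq:G}
0\leq G_u\leq1,\qquad|G_u(t)-G_u(t')|\leq q\,\dd(t,t'),\qquad G_u(t)\leq\tfrac{15}{16}\ \text{ if }\dd(t,u)>\tfrac12.
\end{equation}

The function $\Phi=\sum_a\phi_a$ increases by less than $2\pi q$ on $I.$ So there is a set $\mathcal N\subset I$ of at most $7q\nu$ points such that every $t\in I$ has a $u\in\mathcal N$ with $|\Phi(t)-\Phi(u)|\leq1/\nu.$ For this $u,$ $\sum_a|b_a(t)-b_a(u)|\leq1/\nu,$ and consequently $\chi_u(t)\geq\frac12.$

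Our test functions are
\[
\psi_{u,g}=W\chi_u\,g,\qquad u\in\mathcal N,\quad g\in\{1,b_1,\ldots,b_q\}.
\]
There are at most $14\nu q^2$ of them. For real $t,$
\[
|t-\zeta_a|^2\,\frac{|b_a(t)+b_a(u)|^2}4=\Bigl|\frac{(t-\zeta_a)+b_a(u)(t-\bar\zeta_a)}2\Bigr|^2,\qquad|t-\zeta_a|^2b_a(t)=(t-\zeta_a)^2.
\]
Since $|\zeta_a|\leq1,$ each $\psi_{u,g}$ is a product of $D$ complex polynomials of degree at most $1$ and norm at most $2.$ The hypothesis thus gives $\|A'\bz(\psi_{u,g})\|_1\leq2^D\tau.$\vspace{0.08in}

\noindent\emph{Step 3: Comparison with a weighted discrepancy.} Let
\[
w_j=|W(x_j)-W(y_j)|+\max\{W(x_j),W(y_j)\}\,\dd(x_j,y_j)
\]
and $\lambda=(15/16)^{\nu-1}\leq2q^{-6}.$ Suppose $j\notin\mathcal S_u.$ By \eqref{eq:G}, both $\chi_u(x_j)$ and $\chi_u(y_j)$ are at most $\lambda,$ and they differ by at most $\nu q\lambda\,\dd(x_j,y_j).$ Changing the three factors of $\psi_{u,g}$ one at a time, we get $|z_j(\psi_{u,g})|\leq2\nu q\lambda w_j.$ Lemma~\ref{lem:design}(ii) now gives
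\begin{equation}\label{eq:up}
\|\bz(\psi_{u,g})\|_1\leq6\nu q\lambda\sum_jw_j+2^D\tau.
\end{equation}

For a bound in the other direction, fix $j.$ By symmetry, assume $W(x_j)\geq W(y_j).$ Choose $u\in\mathcal N$ with $\chi_u(x_j)\geq\frac12$ and let $e_j=\max_g|z_j(\psi_{u,g})|.$ The identity
\[
W(x_j)\chi_u(x_j)\bigl(b_a(x_j)-b_a(y_j)\bigr)=z_j(\psi_{u,b_a})-b_a(y_j)\,z_j(\psi_{u,1})
\]
shows that $W(x_j)\,\dd(x_j,y_j)\leq4e_j.$ The identity
\[
\bigl(W(x_j)-W(y_j)\bigr)\chi_u(x_j)=z_j(\psi_{u,1})-W(y_j)\bigl(\chi_u(x_j)-\chi_u(y_j)\bigr)
\]
and \eqref{eq:G} then show that $|W(x_j)-W(y_j)|\leq(2+8\nu q)e_j.$ Thus $w_j\leq14\nu q\,e_j.$ Summing over $j$ and using \eqref{eq:up} for every test function, we obtain
\[
\sum_jw_j\leq196\nu^2q^3\Bigl(6\nu q\lambda\sum_jw_j+2^D\tau\Bigr).
\]
For large $K,$ $1176\nu^3q^4\lambda\leq\frac12.$ Hence $\sum_jw_j\leq392\nu^2q^32^D\tau\leq3^D\tau/(2q).$ Since $W\geq P^{D/q},$ \eqref{eq:local} follows from \eqref{eq:dlower}. \qquad\end{proof}

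\subsection{Parameter matching using long paths}
Only about $k$ power sums of a long path can be estimated within our budget. The next proof uses Lemma~\ref{lem:local} to show that these are enough.

\begin{proposition}\label{prop:stable}
Suppose $\bx,\by\in I^N$ satisfy
\[
\|A'(\bx^r-\by^r)\|_1<\tau\ \text{ for } r\in[D],\qquad\|A''(\bx^r-\by^r)\|_\infty<\tau\ \text{ for } r\in[4k+1].
\]
Then $\|\bx-\by\|_\infty\leq e^{-\sqrt K}.$
\end{proposition}
\begin{proof}
Suppose not. All the inequalities involved are strict, so after a small perturbation the $2N$ entries are distinct. Take $c_1,\ldots,c_q$ and $P$ from Lemma~\ref{lem:local}, and let
\[
E=\{t\in I:P(t)\leq e^{-\kappa q}\}.
\]
As $P^2$ is a polynomial of degree $2q,$ $E$ is a union of at most $q$ intervals. Since $3^D\tau\leq e^{-2\kappa D},$ \eqref{eq:local} shows that, for each $j,$
\begin{equation}\label{eq:dich}
|x_j-y_j|\leq e^{-\kappa D}\qquad\text{or}\qquad x_j,y_j\in E.
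\end{equation}

We now find a polynomial of low degree that is nearly constant on each interval of $E.$ Split $c_1,\ldots,c_q$ into $k$ consecutive groups of size $q/k.$ Let $f$ be the monic polynomial of degree $2k$ whose roots are the first and last members of the groups. Distances in $I$ are at most $1,$ so $|f|\leq1$ on $I.$ If $t\in I$ is outside the convex hull of a group, the product of its distances to the two ends of the group is at most its distance to any member. At most one group contains $t$ in its convex hull. Therefore
\[
\Bigl(|f(t)|\,\min_a|t-c_a|\Bigr)^{q/k}\leq P(t),\qquad t\in I.
\]
In particular, every $t\in E$ has $|f(t)|\leq e^{-\kappa k/2}$ or $\min_a|t-c_a|\leq e^{-\kappa k/2}.$ Hence
\[
\int_Ef^2\leq\eta:=(2q+1)e^{-\kappa k/2}.
\]

Let $\psi(t)=\int_0^tf^2$ and $\bz=\bz(\psi).$ The polynomial $\psi$ has degree $4k+1\leq D$ and norm at most $2^D.$ It is $1$-Lipschitz on $I$ and varies by at most $\eta$ on each interval of $E.$ By \eqref{eq:dich}, $\bz$ is within $2\eta,$ in the sup norm, of a vector with at most $q^2+1\leq K^3$ distinct entries.

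On the other hand, $|x_j-y_j|>\xi:=e^{-\sqrt K}$ for some $j.$ The points between $x_j$ and $y_j$ that are at distance at least $\xi/(8k)$ from all roots of $f$ have measure at least $\xi/2.$ So
\[
\|\bz\|_1\geq\frac\xi2\Bigl(\frac\xi{8k}\Bigr)^{4k}\geq e^{-5k\sqrt K}.
\]
Since $N\leq e^{51k\sqrt K},$ $\eta=(2q+1)e^{-250k\sqrt K}$ and $2^D\tau\leq e^{-1000k\sqrt K},$ we conclude that
\begin{equation}\label{eq:final}
2\eta\leq N^{-4}\|\bz\|_1,\qquad\max\{\|A'\bz\|_1,\|A''\bz\|_\infty\}\leq2^D\tau<N^{-3}\|\bz\|_1.
\end{equation}
Let $\mathcal S$ index the $s$ entries of $\bz$ of largest modulus. Lemma~\ref{lem:design}(ii) and \eqref{eq:final} give $\|\bz_{\mathcal S^c}\|_1\geq\|\bz\|_1/6.$ Hence $|z_j|\geq\|\bz\|_1/(6N)$ for every $j\in\mathcal S.$ Lemma~\ref{lem:design}(iii) then applies to $\bz/\|\bz\|_1$ and contradicts \eqref{eq:final}. \qquad\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
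Let $D_i=D$ for rows of $A'$ and $D_i=4k+1$ for rows of $A''.$ Write $h_{ir}(\by)=\mathbb E_{\by}Y_i^r/r!,$ and set
\[
\eta_0=\frac\tau{4N\max\{(C_0K^2)^D,(C_0N)^{4k+1}\}},\qquad n_0=\bigl\lceil NDe^{\sqrt K}/\eta_0^2\bigr\rceil.
\]
The scheme is the following.

\begin{algorithm}\textbf{Moment matching on short and long paths}
\begin{enumerate}
\item Send $n_0$ probes along every path.
\item For each path $i$ and each $r\in[D_i],$ compute the sample mean $\hat h_{ir}$ of $Y_i^r/r!.$
\item Call $\by\in I^N$ feasible if $|h_{ir}(\by)-\hat h_{ir}|\leq\eta_0(2N_i)^r$ for all these $i$ and $r.$ Output the lexicographically least feasible vector, or $\mathbf 0$ if there is none.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:moments} and Chebyshev's inequality, the true vector $\bx$ is infeasible with probability at most $ND/(n_0\eta_0^2)\leq e^{-\sqrt K}.$ Suppose that it is feasible. Then Lemma~\ref{lem:moments} with $\eta=2\eta_0,$ together with Lemma~\ref{lem:design}(i), shows that the first $D_i$ power sums of $\bx$ and $\hat\bx$ on path $i$ differ by at most $\tau/(2N).$ Proposition~\ref{prop:stable} gives $\|\hat\bx-\bx\|_\infty\leq e^{-\sqrt K}.$ The error never exceeds $1,$ so the risk is at most $2e^{-\sqrt K}.$ Finally, at most $Nn_0$ probes are used, and
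\[
\log n_0\leq C\bigl(D\sqrt K+D\log K+k\log N\bigr)\leq CK^{3/2}\log^2K.
\]
This proves the theorem. \qquad\endproof

\section{Scope of the lower bound}
\label{sec:scope}
Three features of the setting of \cite{Thoppe12} are absent from Section~\ref{sec:model}. None of them affects Theorem~\ref{thm:lower}.

First, \cite{Thoppe12} assumes that the link parameters are pairwise distinct and generic. The path delay distributions depend continuously on the parameters in total variation, so the risk of a fixed scheme is a continuous function of $\bx.$ Its supremum over any dense subset of $I^N$ thus equals its supremum over $I^N.$

Second, the GH model has $d+1\geq2$ stages with known distinct rates. After a change of time unit, the non-negative weight vectors supported on two chosen stages form Model H, with $\rho$ the ratio of the smaller rate to the larger. Hence Theorem~\ref{thm:lower} holds for every $d$ and every choice of rates, even if only the weight of one stage is to be estimated on each link. By continuity, it remains true when all weights are required to be positive.

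Third, one may wish to estimate the distribution functions $F_j$ of the links in the sup norm. In both models, $F_j(1)$ is a function of $x_j$ whose derivative is bounded away from zero. An estimate $\hat F_j$ therefore yields an $\hat x_j\in I$ with $|\hat x_j-x_j|\leq C\sup_u|\hat F_j(u)-F_j(u)|.$ So, within the probe budget of Theorem~\ref{thm:lower}, the worst-case average sup norm error stays above a positive constant.

\section{Discussion}
\label{sec:disc}
For exponential and two-stage links, and for $N\geq K^{50K},$ we have shown that monitoring $N$ links with $N/K$ well chosen paths costs $\exp(K^{3/2+o(1)})$ probes per link in the worst case. Two features of GNT are responsible for Corollary~\ref{cor:poly}. One is that the parameters vary continuously. If they took two known values, the path means would reveal the counts needed for coin weighing, and $O(N/\log N)$ paths would suffice with polynomially many probes. The other is asynchrony. If the links of Model E are arranged in a square array whose rows and columns are the paths, the covariance of a row delay and a column delay is $\mu(x_j)^2$ for their common link $j.$ With synchronous measurements, $2\sqrt N$ paths and polynomially many probes would therefore suffice.

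We have not determined the power of $\log K$ in the exponent, which lies between $-1/2$ and $2.$ We also do not know whether the exponent $3/2$ can be attained for GH links with more than two stages, or whether it decreases when the paths themselves may be designed adaptively.

\begin{appendix}
\section{Estimates for a single path}
\label{app:power}
\emph{Proof of Lemma~\ref{lem:envelope}.} We first show that
\begin{equation}\label{eq:supToGamma}
\sup_u|f_{\bx}(u)-f_{\by}(u)|\leq\xi\ \text{ for all }\bx,\by\in\mathcal X\quad\Longrightarrow\quad\Gamma(\mathcal X)\leq1+CL\sqrt\xi.
\end{equation}
Every link density is at most $\rho^{-1}e^{-u}.$ Hence $f_{\bx}\leq1/\rho$ and
\[
f_{\bx}(u)\leq\rho^{-L}\frac{u^{L-1}e^{-u}}{(L-1)!}\leq e^{-(u-U)/2},\qquad U=2L\log(2/\rho).
\]
Fix $\by\in\mathcal X.$ The function $\max_{\bx}f_{\bx}-f_{\by}$ is at most $\sqrt{\xi/\rho}$ on $[0,U]$ and at most $\sqrt\xi\,e^{-(u-U)/4}$ beyond $U.$ Integrating gives \eqref{eq:supToGamma}.

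Let $\varphi_{\bx}(\omega)$ be the characteristic function of $Y.$ Put
\[
g=\frac{\mathrm i\omega(1-\rho)}{1-\mathrm i\omega\mu(0)},\qquad v=\frac{|g|}2,\qquad b=\frac{\rho^2\omega^2}{1+\rho^2\omega^2}.
\]
Then $v\leq(1-\rho)/(1+\rho)<1,$ $v\leq\sqrt b/\rho$ and $\int_{\mathbb R}(1-b)\,d\omega=\pi/\rho.$ Since $1-\mathrm i\omega\mu(x)=(1-\mathrm i\omega\mu(0))(1-xg),$ \eqref{eq:mgf} gives
\[
\varphi_{\bx}=\varphi_{\mathbf 0}\exp\Bigl(\pm\sum_{r\geq1}g^rS_r(\bx)/r\Bigr),\qquad|\varphi_{\bx}|\leq(1-b)^{L/2},
\]
with the plus sign in Model E and the minus sign in Model H. Using $|e^z-e^{z'}|\leq\max\{|e^z|,|e^{z'}|\}\,|z-z'|,$ we get
\begin{equation}\label{eq:cf}
|\varphi_{\bx}-\varphi_{\by}|\leq(1-b)^{L/2}\sum_{r\geq1}(2v)^r|S_r(\bx)-S_r(\by)|.
\end{equation}

In case (a), $|S_r|\leq L2^{-r}$ shows that the sum in \eqref{eq:cf} is at most $CLv^k.$ Moreover,
\[
v^k(1-b)^{L/2-1}\leq\rho^{-k}b^{k/2}e^{-bL/4}\leq\Bigl(\frac k{\rho^2L}\Bigr)^{k/2}\leq L^{-k/4}.
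\]
By Fourier inversion, \eqref{eq:supToGamma} applies with $\xi=CL^{1-k/4}.$

In case (b), the sum is at most $CL(2\delta)^R.$ If $L\geq2,$ Fourier inversion shows that \eqref{eq:supToGamma} applies with $\xi=CL(2\delta)^R.$ If $L=1,$ then $\mathcal X$ is a single point and $\Gamma(\mathcal X)=1.$ \qquad\endproof

\emph{Proof of Lemma~\ref{lem:moments}.} Since $\mathbb EX_j^r\leq r!,$ Minkowski's inequality gives $h_r\leq L^r.$ The variance of $Y^r/r!$ is therefore at most $\binom{2r}rh_{2r}\leq(2L)^{2r}.$

By \eqref{eq:mgf}, $\sum_{r\geq0}h_rt^r=\exp(\sum_{r\geq1}T_rt^r/r).$ Here $T_r=\sum_j\mu(x_j)^r$ in Model E and $T_r=\sum_j(1+\rho^r-\mu(x_j)^r)$ in Model H. In both cases $0\leq T_r\leq L,$ and differentiation gives
\[
T_r=rh_r-\sum_{l=1}^{r-1}T_lh_{r-l}.
\]
We claim that $|T_r(\bx)-T_r(\by)|\leq\eta(8L)^r$ for $r\in[D].$ Indeed, by induction the difference is at most
\[
\eta\Bigl(r(2L)^r+\sum_{l=1}^{r-1}(8L)^lL^{r-l}+\sum_{l=1}^{r-1}L(2L)^{r-l}\Bigr)\leq\eta(8L)^r\bigl(\tfrac14+\tfrac17+\tfrac14\bigr).
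\]
Finally, $x^r$ is a polynomial in $\mu(x)$ of degree $r$ and norm at most $(2/(1-\rho))^r.$ The lemma follows. \qquad\endproof

\section{Disjoint bases with large determinants}
\label{app:bases}
We use the following result from \cite{Gurvits06}.

\begin{theorem}\label{thm:gurvits}
Let $Q_1,\ldots,Q_n$ be positive semidefinite $n\times n$ matrices of trace $1$ whose sum is the identity. Then the coefficient of $z_1\cdots z_n$ in $\det(\sum_jz_jQ_j)$ is at least $n!/n^n.$
\end{theorem}

\emph{Proof of Lemma~\ref{lem:bases}.} The weights will be a strictly positive version of those in \cite[Lemma 1]{Cohen15}. We find them by minimizing a log-determinant, as is done in \cite{GS02}. For $\bu\in[0,\infty)^{N'},$ let
\[
G(\bu)=\sum_je^{-u_j}\ba_j\ba_j^\top,\qquad\Psi(\bu)=R\log\det G(\bu)+\sum_ju_j.
\]
One of the $R+1$ disjoint bases carries at most a fraction $1/(R+1)$ of $\sum_ju_j.$ By the Cauchy--Binet formula, $\Psi(\bu)-\sum_ju_j/(R+1)$ is therefore bounded below. So $\Psi$ has a minimizer $\bu.$ Put
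\[
\beta_j=e^{-u_j/2},\qquad\bv_j=G(\bu)^{-1/2}\beta_j\ba_j.
\]
Then $\sum_j\bv_j\bv_j^\top$ is the identity and $\sum_j\|\bv_j\|_2^2=m.$ At the minimizer, $\partial\Psi/\partial u_j=1-R\|\bv_j\|_2^2$ is non-negative, and it is zero if $\beta_j<1.$ Hence at most $Rm$ weights are less than $1.$

Let $n'=N'-Rm>0$ and $\pi_j=(1-R\|\bv_j\|_2^2)/n'\in[0,1/n'].$ Let $Q_j$ be the block diagonal matrix with $R$ blocks equal to $\bv_j\bv_j^\top$ and one block equal to $\pi_j$ times the identity of order $n'.$ These $N'$ matrices satisfy the hypotheses of Theorem~\ref{thm:gurvits}. Writing $V_B=[\bv_j]_{j\in B},$ we have
\[
\det\Bigl(\sum_jz_jQ_j\Bigr)=\Bigl(\sum_{|B|=m}(\det V_B)^2\prod_{j\in B}z_j\Bigr)^R\Bigl(\sum_j\pi_jz_j\Bigr)^{n'}.
\]
Extracting the coefficient of $z_1\cdots z_{N'}$ gives
\[
\frac{N'!}{N'^{N'}}\leq\frac{n'!}{n'^{n'}}\sum_{B_1,\ldots,B_R}\ \prod_{s=1}^R(\det V_{B_s})^2,
\]
where the sum runs over $R$-tuples of disjoint $m$-element sets. Increasing $n$ by one reduces $n!/n^n$ by a factor of at most $e,$ so the sum is at least $e^{-Rm}.$ Consequently, some tuple satisfies
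\[
\prod_{s=1}^R|\det V_{B_s}|\geq e^{-Rm/2}\tbinom{N'}m^{-R/2}.
\]
The volume formula for zonotopes and the Cauchy--Schwarz inequality give
\[
\vol\bigl(G(\bu)^{-1/2}Z\bigr)=2^m\sum_{|B|=m}|\det V_B|\leq2^m\tbinom{N'}m^{1/2}.
\]
The ratio $(\vol Z)^R/\Delta$ is unchanged by an invertible linear map of $\mathbb R^m.$ It is thus at most $(2\sqrt e)^{Rm}\binom{N'}m^R\leq(2e^{3/2}N'/m)^{Rm},$ and $2e^{3/2}<9.$ \qquad\endproof

\section{Existence of the short and long paths}
\label{app:design}
We prove Lemma~\ref{lem:design}. Note that $m_0\geq N/(3K)$ and $s\geq\sqrt N$ for large $K.$

\emph{The matrix $A'.$} This is the expander construction used for sparse recovery in \cite{Berinde08}. Each column draws $\ell$ rows independently and uniformly, with replacement, and has ones in the rows drawn. A given row is drawn at least $K^2$ times with probability at most $(3e\ell/K)^{K^2}\leq e^{-K^2}.$ As $m_0\leq K^{50K},$ property (i) holds with probability tending to $1.$

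Call a set of $u\leq s$ columns bad if it meets fewer than $7\ell u/8$ rows. For a bad set, more than $\ell u/8$ of the $\ell u$ draws repeat an earlier one. This has probability at most
\[
2^{\ell u}(\ell u/m_0)^{\ell u/8}=y^{\ell u/8},\qquad y=256\ell u/m_0\leq\tfrac12.
\]
There are at most $(eN/u)^u\leq(768e\ell K/y)^u$ sets of size $u.$ The probability that one of them is bad is thus at most $(1536e\ell K2^{-\ell/8})^u\leq4^{-u}.$ Summing over $u,$ we see that some $A'$ satisfies (i) and has no bad set.

Now let $|\mathcal S|\leq s$ and order $\mathcal S$ by decreasing $|z_j|.$ Let $n_j$ count the rows that meet column $j$ but no earlier column of $\mathcal S.$ In each row, bound the modulus of the sum from below by that of its first term minus those of the others. This gives
\[
\|A'\bz_{\mathcal S}\|_1\geq\sum_{j\in\mathcal S}(2n_j-\ell)|z_j|\geq\tfrac34\ell\,\|\bz_{\mathcal S}\|_1.
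\]
The second inequality is summation by parts, since the first $u$ of the numbers $2n_j-\ell$ add up to at least $3\ell u/4.$ We also have $\|A'\bz_{\mathcal S}\|_1\leq\|A'\bz\|_1+\ell\|\bz_{\mathcal S^c}\|_1.$ The two bounds together imply (ii).

\emph{The matrix $A''.$} Choose the entries independently and uniformly from $\{0,1\}.$ Let $\mathcal G$ be the set of vectors with entries in $N^{-4}\mathbb Z\cap[-1,1]$ that have at most $K^3$ distinct entries and at least $s$ entries of modulus at least $N^{-2}.$ Then $|\mathcal G|\leq(3N^4)^{K^3}K^{3N}<K^{4N}.$

Erd\H os \cite{Erdos45} showed that, if $s$ real numbers have modulus at least $1,$ then at most $\binom s{\lfloor s/2\rfloor}\leq2^s/\sqrt s$ of their $2^s$ subset sums lie in any open interval of length $1.$ Hence, for each $\bv\in\mathcal G,$
\[
\Pr\{\|A''\bv\|_\infty<N^{-2}/2\}\leq s^{-m_0/2}\leq N^{-N/(12K)}\leq K^{-4N}.
\]
So some $A''$ has $\|A''\bv\|_\infty\geq N^{-2}/2$ for all $\bv\in\mathcal G.$ Given $\bz$ as in (iii), clip the approximating vector to $[-1,1]$ and round it to the grid. The result is a vector $\bv\in\mathcal G$ with $\|\bv-\bz\|_\infty\leq2N^{-4}.$ Therefore $\|A''\bz\|_\infty\geq N^{-2}/2-2N^{-3}\geq N^{-3}.$ \qquad\endproof
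\end{appendix}

\end{document}
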